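# SUBLINEAR TIME LOW-RANK APPROXIMATION WITHOUT POSITIVITY

Claude

*Autonomous unpublished manuscript*

## A Dichotomy for Matrix Classes Closed Under Elimination

## Our Contributions

- We determine which classes of matrices admit sublinear time relative-error low-rank approximation in Frobenius norm, among all classes closed under Schur complements, principal submatrices, direct sums and relabeling. Either $\tilde O(nk/\epsilon)$ entries suffice, or $\Omega(n^2)$ are needed already for rank $k=2$. The $2\times2$ members of the class decide which.

- **Concrete:** Suppose that, in $A$ and in its Schur complements, each entry $(i,j)$ is at most $\kappa$ times the larger of the diagonal entries $i$ and $j$ in magnitude. Then $\tilde O(\kappa^2nk/\epsilon)$ entries suffice in exact arithmetic, and $\Omega(\min\{n^2,\kappa^2nk/\epsilon\})$ are necessary. This covers nonsymmetric diagonally dominant matrices, sectorial matrices, and Green's functions of arbitrary Markov chains.

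- **High Level:** Sublinear time approximation of positive semidefinite (PSD) matrices needs neither symmetry nor a square root. For the classes above, the only obstruction is the trivial one, a single large entry that can be hidden.

## 1. LOW-RANK APPROXIMATION FROM FEW ENTRIES

Let $A\in\mathbb R^{n\times n}$, let $A_k$ be its best rank-$k$ approximation, and write $\tau=\|A-A_k\|_F$. We want a matrix $B$ of rank at most $k$, in factored form, with

$$\|A-B\|_F^2\le(1+\epsilon)\,\tau^2.\tag{1}$$

For general $A$ this takes $\Omega(n^2)$ entry queries, because one unread entry may dominate the matrix. PSD matrices escape this bound.

**Theorem (Musco, Woodruff '17; Bakshi, Chepurko, Woodruff '20).** *For PSD $A$, guarantee (1) can be met with constant probability from $\tilde O(nk/\epsilon)$ entries.*

Musco and Woodruff proved this with $\tilde O(nk/\epsilon^{2.5})$ entries and gave an $\Omega(nk/\epsilon)$ lower bound. The second paper closed the gap. Both work with ridge leverage scores of $A^{1/2}$.

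Musco and Woodruff asked which other classes admit such algorithms, and suggested binary and diagonally dominant matrices as places to start. They also noted why the lower bound fails for PSD matrices: a large entry forces a large diagonal entry. We show that this "heavy diagonal" property is all one needs, provided it survives Gaussian elimination.

For $S\subseteq[n]$ with $A[S,S]$ nonsingular, including $S=\emptyset$, let

$$R^S=A-A[:,S]\,A[S,S]^{-1}A[S,:].$$

This is the Schur complement, padded with zero rows and columns on $S$.

**Definition.** Let $\kappa\ge1$. The matrix $A$ is *$\kappa$-heavy to depth $t$* if, for all such $S$ with $|S|\le t$ and all $i,j$,

$$|R^S_{ij}|\le\kappa\max\big(|R^S_{ii}|,|R^S_{jj}|\big).$$

It is *$\kappa$-heavy* if this holds to every depth.

**Theorem 1 (Main Result).** *There is $t=O(k\log(2\kappa k))$ and an algorithm with the following guarantee. Given $\kappa,k,\epsilon$ and entry access to a matrix $A$ that is $\kappa$-heavy to depth $t$, it meets (1) with probability $99/100$. It reads $\tilde O(\kappa^2nk/\epsilon)$ entries and runs in time $\tilde O(\kappa^2nk^2/\epsilon+nk^2/\epsilon^2)$.*

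*Conversely, meeting (1) with probability $2/3$ on all $\kappa$-heavy matrices requires $\Omega(\min\{n^2,\kappa^2nk/\epsilon\})$ entries.*

Call a class $\mathcal C$ of square matrices *closed under elimination* if it is closed under principal submatrices, Schur complements of nonsingular principal blocks, direct sums, and simultaneous permutations of rows and columns.

**Theorem 2 (Dichotomy).** *Let $\mathcal C$ be closed under elimination.*

1. *If some $\kappa\ge1$ satisfies $|a_{12}|\le\kappa\max(|a_{11}|,|a_{22}|)$ for every $2\times2$ member of $\mathcal C$, then (1) can be met on $\mathcal C$ with probability $99/100$ from $\tilde O(\kappa^2nk/\epsilon)$ entries.*
2. *Otherwise, rank-$2$ approximation on $\mathcal C$ to within any finite factor, with probability $2/3$, requires $\Omega(n^2)$ entries.*

The algorithm rests on a result about arbitrary matrices. An *envelope* for a matrix $D$ is a matrix $E$ with $|D_{ij}|\le E_{ij}$ for all $i,j$. It is *accessible* if $\|E\|_F$ is known and, in $\tilde O(1)$ time, we can evaluate an entry or draw $(i,j)$ with probability $E_{ij}^2/\|E\|_F^2$.

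**Theorem 3 (Approximation from an Envelope).** *Let $A$ be arbitrary. Suppose we are given a factored matrix $L$ of rank at most $r$, an accessible envelope $E$ for $A-L$, and an integer $Q\ge1$. With $\tilde O(nk/\epsilon+Q)$ accesses to $A$ and $E$, and in time $\tilde O(n(r+k/\epsilon)^2+Q(r+k))$, we can compute $B$ of rank at most $k$ such that, with probability $199/200$,*

$$\|A-B\|_F^2\le(1+\epsilon)\tau^2+\frac{k}{Q}\|E\|_F^2 .$$

**Corollary 4 (Bounded and Binary Matrices).** *Let $|A_{ij}|\le1$ for all $i,j$, and let $\eta>0$. Squared error $(1+\epsilon)\tau^2+\eta$ is achievable with probability $99/100$ from $\tilde O(nk/\epsilon+n^2k/\eta)$ entries. If $A$ is binary, $\mathrm{nnz}(A)$ is known, and uniformly random nonzero positions can be drawn, then $\mathrm{nnz}(A)$ replaces $n^2$. With entry queries alone and $\eta\le n$, $\Omega(\min\{n^2,n^2k/\eta\})$ entries are necessary even for binary $A$.*

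Thus $\tilde O(nk/\epsilon)$ entries of any bounded matrix give an additive term $\epsilon n$. The classical additive term $\epsilon\|A\|_F^2$ (Frieze, Kannan, Vempala '04) can be as large as $\epsilon n^2$.

**Other earlier work.** Sublinear algorithms with additive error are known for distance matrices (Bakshi, Woodruff '18; Indyk, Vakilian, Wagner, Woodruff '19). Bhattacharjee, Epperly, Musco and Tian ('26) obtain additive error for PSD matrices from a fast length-squared sampler. Closest to our setting, Cortinovis, Kressner and Massei ('20) analyze complete pivoting on PSD and diagonally dominant matrices, where the pivots can be read off the diagonal. Their bounds are entrywise and lose factors that grow with $k$.

We know of no earlier sublinear algorithm meeting (1) for the nonsymmetric classes of Section 2. For PSD matrices we recover the known query bound and do not improve it.

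**Conventions.** We take $n\ge2$, $1\le k\le n$ and $0<\epsilon\le1$. Lower bounds hold once $n$ exceeds an absolute constant. The notation $\tilde O$ hides factors polylogarithmic in the parameters, and $\|\cdot\|$ is the spectral norm. Entries and arithmetic are exact, and an $a\times a$ SVD costs $O(a^3)$. We use Weyl's singular value inequalities and the following bound.

**Theorem (Matrix Bernstein; Tropp '12).** *Let $X_l$ be independent mean-zero $a\times a$ matrices with $\|X_l\|\le R$. If $\|\sum\mathbb E X_lX_l^T\|$ and $\|\sum\mathbb E X_l^TX_l\|$ are at most $v$, then*

$$\Pr\Big[\big\|\textstyle\sum X_l\big\|\ge y\Big]\le2a\exp\Big(-\frac{y^2/2}{v+Ry/3}\Big).$$

## 2. WHICH MATRICES ARE HEAVY?

Heaviness is preserved by transposition. It is also preserved by limits, since $R^S$ is continuous wherever $A[S,S]$ is nonsingular.

**Sectorial matrices.** Suppose $x^TAx\ge0$ and $(x^TAy)^2\le\kappa^2(x^TAx)(y^TAy)$ for all $x,y$. PSD matrices satisfy this with $\kappa=1$. For $j\notin S$, let $z_j$ equal $e_j$ off $S$ and $-A[S,S]^{-1}A[S,j]$ on $S$. Then $Az_j=R^Se_j$ vanishes on $S$, so $R^S_{ij}=z_i^TAz_j$. Hence $(R^S_{ij})^2\le\kappa^2R^S_{ii}R^S_{jj}$, and $A$ is $\kappa$-heavy.

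**Diagonally dominant matrices.** It is classical that elimination preserves strict diagonal dominance. By taking limits, every matrix that is diagonally dominant by rows or by columns is $1$-heavy. The signs are arbitrary, and Laplacians of directed graphs are included.

**Their inverses.** Let $M$ be strictly diagonally dominant and $A=M^{-1}$. The Schur complement of $A$ on $T=[n]\setminus S$ is $M[T,T]^{-1}$. Each $2\times2$ principal submatrix of it is the inverse of a $2\times2$ Schur complement of $M[T,T]$. Up to a common factor, inverting a $2\times2$ matrix swaps its diagonal entries and negates the others. So $A$ is $1$-heavy, and by limits so is the inverse of every nonsingular diagonally dominant matrix.

This includes the Green's function $(I-P)^{-1}$ of any substochastic $P$ with $I-P$ nonsingular, and hence the personalized PageRank matrix of any directed graph.

**Local versions.** Heaviness to depth $t$ involves only principal submatrices of order at most $t+2$. Theorem 1 therefore applies, for example, to an indefinite matrix whose principal submatrices of that order are PSD.

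**The other side.** Nonsingular M-matrices and P-matrices are closed under elimination and contain $\left(\begin{smallmatrix}1&-b\\0&1\end{smallmatrix}\right)$ for every $b>0$. By Theorem 2 they require $\Omega(n^2)$ entries.

## 3. EVERY HEAVY MATRIX HAS A SMALL ENVELOPE

**Question:** Without a square root of $A$, what connects the diagonal of $R^S$ to the optimal error $\tau$?

We begin with a fact about elimination on any matrix. Determinant arguments of this kind also appear in the analysis of greedy bases (DeVore, Petrova, Wojtaszczyk '13).

**Lemma 5 (Some Pivot Is Small).** *There is $t(k,\kappa)=O(k\log(2\kappa k))$ with the following property. Run $t=t(k,\kappa)$ steps of Gaussian elimination on a matrix $M$, with nonzero pivots $p_1,\dots,p_t$. Suppose every entry of the residual before step $l$ has magnitude at most $\kappa|p_l|$. Then $\min_l|p_l|\le2\sigma_{k+1}(M)$.*

*Proof.* Write $\sigma=\sigma_{k+1}(M)$. Let $P$ be the $t\times t$ submatrix on the pivot rows and columns, in pivot order.

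We first prove a polynomial bound. Let $q=3k+1$, and let $P'$ be the leading $q\times q$ block of $P$. Elimination gives $P'=X\,\mathrm{diag}(p_1,\dots,p_q)\,Y$, where $X$ and $Y$ are unit triangular with entries bounded by $\kappa$. Since $\det X=1$ and $\|X\|\le\kappa q$,

$$1\le(\kappa q)^{2k}\,\sigma_{2k+1}(X)^{k+1}.$$

So $\sigma_{k+1}(X^{-1})=1/\sigma_{2k+1}(X)\le(\kappa q)^2$, and likewise for $Y$. By the multiplicative Weyl inequality,

$$\frac1{\sigma_{k+1}(P')}=\sigma_{2k+1}(P'^{-1})\le\frac{(\kappa q)^4}{\min_{l\le q}|p_l|}.$$

Thus $|p_l|\le(\kappa q)^4\sigma$ for some $l\le q$.

We now average this loss over the later pivots. Let $C$ be the Schur complement in $P$ of the first $l-1$ pivots. It has order $m\ge t-3k$. Its entries are bounded by $\kappa|p_l|$, so $\|C\|\le K\sigma$ with $K=t\kappa(\kappa q)^4$. It differs from a submatrix of $M$ by a matrix of rank at most $3k$, so $\sigma_{4k+1}(C)\le\sigma$.

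Choose $t=O(k\log(2\kappa k))$ with $t-3k\ge4k\log_2K$. Then

$$|p_l\cdots p_t|=|\det C|\le K^{4k}\sigma^m\le(2\sigma)^m.\qquad\blacksquare$$

On a heavy matrix, the largest diagonal entry is a valid pivot for this lemma. Applying the lemma to all of $A$ bounds the residual entries by $2\kappa\sigma_{k+1}(A)$. That envelope has squared norm of order $n^2\kappa^2\sigma_{k+1}(A)^2$, which is too large. To save a factor of $n$, we pivot inside random principal submatrices of every size.

**Lemma 6 (Envelope Lemma).** *Let $A$ be $\kappa$-heavy to depth $t=t(2k,\kappa)$. From $O(nt\log n)$ entries and in time $O(nt^2\log n)$, we can compute a factored matrix $L$ of rank $O(t\log n)$ and an accessible envelope $E$ for $A-L$. With probability $199/200$,*

$$\|E\|_F^2=O\big(\kappa^2n\,(t/k)\log^2n\big)\cdot\tau^2 .$$

*Proof.* Let $\ell^*=\lceil\log_2n\rceil$.

> **Pivoting at Every Scale.** For $\ell=0,\dots,\ell^*$:
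> 1. Form $T_\ell$ by keeping each index independently with probability $2^{-\ell}$.
> 2. Perform $t$ elimination steps. Each time, pivot on the residual diagonal entry of largest magnitude within $T_\ell$.
> 3. Let $\delta_\ell$ be the smallest pivot magnitude, and let $S_\ell$ be the set of pivots taken before it. If at some step $T_\ell$ has no nonzero residual diagonal entry, stop, set $\delta_\ell=0$, and let $S_\ell$ be the pivots taken so far.
> 4. Let $H_\ell=\{i\in[n]:|R^{S_\ell}_{ii}|>\delta_\ell\}$.

Each scale reads the diagonal and at most $t$ rows and $t$ columns, and takes time $O(nt^2)$. By construction $H_\ell\cap T_\ell=\emptyset$. In particular, $H_0=\emptyset$.

*The thresholds are small.* By heaviness, step 2 meets the hypothesis of Lemma 5 for $M=A[T_\ell,T_\ell]$, unless it stops early with $\delta_\ell=0$. With $Z=A-A_k$, in either case

$$\delta_\ell\le2\sigma_{2k+1}(A[T_\ell,T_\ell])\le2\sigma_{k+1}(Z[T_\ell,T_\ell])\le\frac2{\sqrt k}\|Z[T_\ell,T_\ell]\|_F .$$

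Each entry of $Z$ lies in this submatrix with probability at most $2^{-\ell}$. Hence $\mathbb E[2^\ell\delta_\ell^2]\le4\tau^2/k$. By Markov's inequality, with probability $1-1/400$,

$$\sum_\ell2^\ell\delta_\ell^2=O(\log n)\,\tau^2/k.\tag{2}$$

*Few indices exceed them.* This is a sampling argument in the style of Clarkson ('95). Let $m=\lceil2^\ell(t+10)\ln n\rceil$, and suppose $m\le n$. There are at most $n^t$ candidates $S$ for $S_\ell$. For each, fix in advance a set of $m$ indices with the largest values of $|R^S_{ii}|$.

If $|H_\ell|\ge m$, the set fixed for $S_\ell$ lies in $H_\ell$ and so misses $T_\ell$. The probability that any of the fixed sets misses $T_\ell$ is at most $n^t(1-2^{-\ell})^m\le n^{-10}$. If $m>n$, then $|H_\ell|<m$ trivially. So with probability $1-1/400$,

$$|H_\ell|\le2^\ell(t+10)\ln n\quad\text{for all }\ell.\tag{3}$$

*Gluing the scales.* Let $G_\ell=[n]\setminus(H_0\cup\dots\cup H_\ell)$ and $G_{\ell^*+1}=\emptyset$. Let $\Pi_\ell$ be the coordinate projection onto $G_\ell$. Let $\ell(i)$ be the largest $\ell$ with $i\in G_\ell$, and set $w_i=\delta_{\ell(i)}$. The matrix $C_\ell=A-R^{S_\ell}$ has rank less than $t$ and is known in factored form. Define

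$$L=\sum_{\ell=0}^{\ell^*}\big(\Pi_\ell C_\ell\Pi_\ell-\Pi_{\ell+1}C_\ell\Pi_{\ell+1}\big),\qquad E_{ij}=\kappa\sqrt{w_i^2+w_j^2}.$$

Fix $i,j$ and let $\ell=\min(\ell(i),\ell(j))$. Then $(A-L)_{ij}=R^{S_\ell}_{ij}$, and neither index is in $H_\ell$. Heaviness gives $|(A-L)_{ij}|\le\kappa\delta_\ell\le E_{ij}$.

To sample from $E$, draw one index proportionally to $w_i^2$, draw the other uniformly, and order the two at random.

For $\ell<\ell^*$, the indices with $\ell(i)=\ell$ lie in $H_{\ell+1}$. At most $n\le2^{\ell^*}$ indices have $\ell(i)=\ell^*$. By (3),

$$\|E\|_F^2=2\kappa^2n\sum_iw_i^2=O(\kappa^2nt\log n)\sum_\ell2^\ell\delta_\ell^2 .$$

Now apply (2). $\blacksquare$

## 4. BOOSTING TO A NEAR-OPTIMAL APPROXIMATION

Lemma 6 bounds the squared error of $L$ only by $\tilde O(\kappa^2n)\tau^2$. However, an envelope lets us sample from the error by rejection, and this lets us reduce it.

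**Lemma 7 (Boosting Lemma).** *Let $A$ be arbitrary, let $B$ be a factored matrix of rank at most $k$, and let $F$ be an envelope for $D=A-B$. Let $s\ge k$, $q\ge1$ and $\lambda\ge C\log n$ be integers, where $C$ is a large absolute constant. Put*

$$\theta=\max\big(\|D\|_F^2/s,\ \|F\|_F^2/q\big).$$

*Without knowing $\theta$, we can compute $B'$ of rank at most $k$ such that, with probability $1-e^{-\Omega(\lambda)}$,*

$$\|A-B'\|_F^2\le\tau^2+60\lambda k\theta .$$

*This uses at most $\lambda q$ samples and evaluations of $F$, $O(\lambda q+\lambda^3ns)$ entries of $A$, and $\lambda^{O(1)}(ns^2+qk)$ further time.*

The proof is in Section 5. To iterate the lemma, we must update the envelope whenever $B$ changes. A standard sampling tree does this.

**Lemma 8.** *Let $Y=XZ^T\ne0$ with $X,Z\in\mathbb R^{n\times r}$, and let $\lambda\ge C\log n$. In time $\lambda^{O(1)}nr^2$ we can build a distribution $\pi$ on $[n]^2$ that can be sampled and evaluated in time $\lambda^{O(1)}r$. With probability $1-e^{-\Omega(\lambda)}$, it satisfies $\pi_{ij}\ge Y_{ij}^2/(2\|Y\|_F^2)$ for all $i,j$.*

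*Proof.* Compute the row norms of $Y$ from $Z^TZ$, and draw $i$ proportionally to its squared norm. Arrange the columns in a binary tree of depth at most $\lambda$. At each node $J$, store a Gaussian sketch of $Z[J,:]$ with $O(\lambda^3)$ rows. With the stated probability, these sketches estimate every $\|Y[i,J]\|^2$ within a factor $1\pm1/(4\lambda)$.

Descend the tree, choosing each child proportionally to its estimate. Each choice has at least $1-1/(2\lambda)$ times its ideal probability. So each leaf has at least half its ideal probability. $\blacksquare$

*Proof of Theorem 3.* Let $\lambda=\lceil C\log(2nQ/\epsilon)\rceil$. Start with $B=L_k$, which satisfies

$$\|A-B\|_F\le\|A-L\|_F+\|L-A_k\|_F\le\tau+2\|E\|_F.$$

Given the current $B$, write $x=\|A-B\|_F^2$. Apply Lemma 8 to $L-B$ and set

$$F_{ij}^2=2E_{ij}^2+4\|L-B\|_F^2\,\pi_{ij},$$

omitting the second term if $L=B$. This is an envelope for $A-B$, and it can be sampled and evaluated in time $\tilde O(r+k)$. Since $\|L-B\|_F^2\le2\|E\|_F^2+2x$, we have $\|F\|_F^2\le10\|E\|_F^2+8x$.

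Apply Lemma 7 with $s=\Theta(\lambda k/\epsilon)$ and $q=s+\Theta(\lambda Q)$, with large enough constants. The new squared error $x'$ satisfies

$$x'\le\tau^2+\frac\epsilon4x+\frac{k}{4Q}\|E\|_F^2 .$$

After $m$ rounds, the squared error is therefore at most

$$\Big(1+\frac\epsilon3\Big)\tau^2+\frac{k}{3Q}\|E\|_F^2+4^{-m}\big(2\tau^2+8\|E\|_F^2\big).$$

Taking $m=O(\log(2Q/\epsilon))$ gives the claimed error. The total failure probability is $O(\lambda)e^{-\Omega(\lambda)}\le1/200$. Summing the costs of the rounds gives the stated bounds. $\blacksquare$

*Proofs of the upper bounds in Theorems 1 and 2 and Corollary 4.* For Theorem 1, apply Lemma 6 and then Theorem 3 with accuracy $\epsilon/2$. Choose $Q=\tilde O(\kappa^2nk/\epsilon)$ so that the bound of Lemma 6 gives $k\|E\|_F^2/Q\le\epsilon\tau^2/2$.

For Theorem 2(1), every $2\times2$ principal submatrix of a Schur complement of a member of $\mathcal C$ is again in $\mathcal C$, in either order. So every member is $\kappa$-heavy.

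For Corollary 4, take $L=0$ and $Q=\lceil k\|E\|_F^2/\eta\rceil$. Here $E$ is the all-ones matrix, or $E=A$ in the binary case. $\blacksquare$

**Corollary 9 (Hitting Times).** *Let $H$ be the matrix of expected hitting times of any irreducible Markov chain on $n$ states, with $H_{ii}=0$. Then (1) can be met for $H$ with probability $99/100$ from $\tilde O(nk/\epsilon)$ entries of $H$.*

*Proof.* Let $H^0_{ij}=H_{i1}+H_{1j}$ and $A=H^0-H$. The first row and column of $A$ vanish. Let $\mu$ be the stationary distribution. For $i,j\ne1$, the expected number of visits to $j$ before hitting state $1$, starting from $i$, is $\mu_jA_{ij}$ (Aldous, Fill '02, Chapter 2).

So the rest of $A$ is the inverse of the diagonally dominant matrix obtained from $\mathrm{diag}(\mu)(I-P)$ by deleting state $1$, where $P$ is the transition matrix. Hence $A$ is $1$-heavy.

Since $H^0$ has rank at most $2$, we have $\|A-A_{k+2}\|_F\le\|H-H_k\|_F$. Apply Lemma 6 to $A$ with rank $k+2$. Then apply Theorem 3 to $H$, with $H^0-L$ in place of $L$. $\blacksquare$

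## 5. PROOF OF THE BOOSTING LEMMA

If $F=0$, then $A=B$ and we return $B$. So assume $\theta>0$. Since $B$ has rank at most $k$,

$$\tau^2\le\|D\|_F^2\le s\theta.\tag{4}$$

Put $h=9\lambda s$. Below, "with high probability" means with probability $1-e^{-\Omega(\lambda)}$.

### Step 1: Finding rows and columns

This step is adaptive sampling (Deshpande, Vempala '06), carried out by rejection.

Propose $(i,j)$ with probability $F_{ij}^2/\|F\|_F^2$, query it, and accept it with probability $D_{ij}^2/F_{ij}^2$. Stop after $8\lambda s$ acceptances or $\lambda q$ proposals, whichever comes first. Let $I$ and $J$ be the rows and columns of the accepted entries, and read them in full.

Let $U$ have $\min(n,h)$ orthonormal columns whose span contains the columns of $B$ and of $D[:,J]$. Define $V$ in the same way from the rows of $B$ and of $D[I,:]$.

**Claim 10.** *With high probability:*

1. *Every row of $D$ outside $I$, and every column outside $J$, has squared norm at most $\theta$.*
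2. *$\sigma_i(U^TAV)^2\ge\sigma_i(A)^2-2\theta$ for all $i\le k$.*

*Proof.* Let $m=\lceil\lambda\|F\|_F^2/\theta\rceil\le\lambda q$, and consider the first $m$ terms of an unlimited sequence of proposals. The expected number accepted is $m\|D\|_F^2/\|F\|_F^2\le2\lambda s$. By a Chernoff bound, with high probability fewer than $8\lambda s$ are accepted, so the algorithm makes all $m$ proposals.

Let $d_j$ be column $j$ of $D$. A proposal is accepted in column $j$ with probability $\|d_j\|^2/\|F\|_F^2$. A column with $\|d_j\|^2>\theta$ is therefore missed with probability at most $e^{-\lambda}$. Rows are symmetric, and part 1 follows.

Let $Y_l=d_jd_j^T/\|d_j\|^2$ if proposal $l$ is accepted in column $j$, and $Y_l=0$ if it is rejected. Put

$$\Sigma=\mathbb E\sum_{l\le m}Y_l=\frac{m\,DD^T}{\|F\|_F^2},\qquad G=(\Sigma+\lambda I_n)^{-1/2}.$$

The matrices $G(Y_l-\mathbb EY_l)G$ satisfy matrix Bernstein with $R=v=1/\lambda$. With high probability their sum has norm at most $1/2$, and then $\sum_lY_l\succeq(\Sigma-\lambda I_n)/2$.

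A unit vector $x$ orthogonal to the columns of $U$ is annihilated by every $Y_l$ and by $B^T$. So $x^T\Sigma x\le\lambda$, and $\|A^Tx\|^2=\|D^Tx\|^2\le\theta$. Thus $\|A-UU^TA\|^2\le\theta$, and symmetrically $\|A-AVV^T\|^2\le\theta$.

Weyl's inequality applied to $A^TA$ gives $\sigma_i(U^TA)^2\ge\sigma_i(A)^2-\theta$. Applied to $U^TAA^TU$, it gives $\sigma_i(U^TAV)^2\ge\sigma_i(U^TA)^2-\theta$. $\blacksquare$

Passing to subspaces with small spectral residual follows Clarkson and Woodruff ('17) and Bakshi, Chepurko and Woodruff ('20). It remains to find the right $k$ directions inside these subspaces, although we cannot afford to compute $U^TAV$.

### Step 2: Estimating a compression of $A$

We sample entries by leverage scores, as in Bhojanapalli, Jain and Sanghavi ('15).

**Claim 11.** *Assume part 1 of Claim 10. Let $U,V$ be any matrices with $a\le h$ orthonormal columns. With high probability, $O(\lambda hn)$ freshly sampled entries give $\widetilde W$ with*

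$$\|\widetilde W-U^TAV\|\le\delta_a:=\sqrt{a\theta/h}.$$

*Proof.* Let $u_i^T$ and $v_j^T$ be the rows of $U$ and $V$. Select each entry of row $i$ with probability $\min(1,\lambda h\|u_i\|^2/a)$. Also select each entry of column $j$ with probability $\min(1,\lambda h\|v_j\|^2/a)$. All these choices are independent. Finally, select every entry in rows $I$ or columns $J$. With high probability $O(\lambda hn)$ entries are selected.

Let $\xi_{ij}$ indicate that $(i,j)$ is selected, and let $p_{ij}=\mathbb E\xi_{ij}$. Set

$$\widetilde W=U^TBV+\sum_{p_{ij}>0}\frac{\xi_{ij}}{p_{ij}}D_{ij}\,u_iv_j^T .$$

If $p_{ij}=0$, then $u_i=v_j=0$. So the error is the sum of the independent mean-zero matrices

$$X_{ij}=(\xi_{ij}/p_{ij}-1)D_{ij}u_iv_j^T$$

over pairs with $0<p_{ij}<1$. For these pairs $i\notin I$, $j\notin J$, and $p_{ij}\ge(\lambda h/a)\max(\|u_i\|^2,\|v_j\|^2)$. Hence $\|X_{ij}\|\le\sqrt\theta\,a/(\lambda h)\le\delta_a/\lambda$, and

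$$\sum\mathbb EX_{ij}X_{ij}^T\preceq\frac a{\lambda h}\sum_{i\notin I}\Big(\sum_jD_{ij}^2\Big)u_iu_i^T\preceq\frac{\delta_a^2}{\lambda}I_a .$$

The other variance is bounded in the same way, using columns. Matrix Bernstein gives failure probability at most $2ae^{-3\lambda/8}$. $\blacksquare$

### Step 3: Halving the dimension

The estimate improves as $a$ shrinks. So we discard half the directions, estimate again, and repeat. The next claim shows that the loss is governed by the discarded singular values, however large the retained ones are. Its proof uses a quadratic residual bound of the kind in Mathias ('98).

**Claim 12.** *Let $W,\widetilde W$ be $a\times a$ matrices with $\|W-\widetilde W\|\le\delta$, and let $b<a$. Let $W_1$ be the compression of $W$ to the top $b$ left and right singular vectors of $\widetilde W$. With $\rho=\sigma_{b+1}(W)+2\delta$,*

$$\sigma_i(W_1)^2\ge\sigma_i(W)^2-8\delta\rho\qquad(i\le b).$$

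*Proof.* In the singular bases of $\widetilde W$, the matrix $W$ has diagonal blocks $W_1$ and $W_2$, with $\|W_2\|\le\rho$. Its off-diagonal blocks have norm at most $\delta$.

Write $\sigma=\sigma_i(W)$ and $\sigma'=\sigma_i(W_1)\le\sigma$, so that $\sigma^2-\sigma'^2\le2\sigma(\sigma-\sigma')$. We always have $\sigma'\ge\sigma_i(\widetilde W)-\delta\ge\sigma-2\delta$. This proves the claim when $\sigma\le2\rho$.

Suppose $\sigma>2\rho$, and write $\mathcal S(M)=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. After reordering, $\mathcal S(W)$ has diagonal blocks $\mathcal S(W_1)$ and $\mathcal S(W_2)$, and an off-diagonal block of norm at most $\delta$. Since $2\delta\|x\|\|y\|\le(2\delta^2/\sigma)\|x\|^2+(\sigma/2)\|y\|^2$,

$$\mathcal S(W)\preceq\Big(\mathcal S(W_1)+\frac{2\delta^2}\sigma I_{2b}\Big)\oplus\Big(\mathcal S(W_2)+\frac\sigma2I_{2(a-b)}\Big).$$

The right side has at least $i$ eigenvalues that are $\ge\sigma$, and none of them comes from its second summand. So $\sigma'\ge\sigma-2\delta^2/\sigma$, and $\sigma^2-\sigma'^2\le4\delta^2\le8\delta\rho$. $\blacksquare$

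> **Halving.** Start with $U,V$ from Step 1. While their dimension $a$ exceeds $2k$:
> 1. Compute $\widetilde W$ by Claim 11.
> 2. Let $b=\max(2k,\lceil a/2\rceil)$. Multiply $U$ and $V$ by the top $b$ left and right singular vectors of $\widetilde W$, respectively.
>
> Then compute $\widetilde W$ once more and return $B'=U\widetilde W_kV^T$.

In each iteration $b-k\ge a/4$. By (4), the matrix $W=U^TAV$ satisfies

$$\sigma_{b+1}(W)\le\sigma_{b+1}(A)\le\frac{\tau}{\sqrt{b-k}}\le2\sqrt{s\theta/a}.$$

So each of the top $k$ squared singular values of $W$ drops by at most

$$8\sqrt{a\theta/h}\,\Big(2\sqrt{s\theta/a}+2\sqrt{a\theta/h}\Big)\le32\theta .$$

There are at most $\lambda$ iterations. Together with Claim 10, this shows that the final $W$ satisfies

$$\|W_k\|_F^2\ge\|A_k\|_F^2-(2+32\lambda)k\theta.\tag{5}$$

### Step 4: The final truncation

Now $a\le2k$, so $\Delta=\widetilde W-W$ has norm at most $\sqrt{2k\theta/h}$. Let $X=\widetilde W_k$. Expand the inequality $\|\widetilde W-X\|_F^2\le\|\widetilde W-W_k\|_F^2$. Since $X-W_k$ has rank at most $2k$,

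$$\|W-X\|_F^2-\|W-W_k\|_F^2\le2\langle\Delta,X-W_k\rangle\le2\sqrt{2k}\,\|\Delta\|\big(\|W-X\|_F+\|W-W_k\|_F\big).$$

Thus $\|W-X\|_F\le\|W-W_k\|_F+4k\sqrt{\theta/h}$. We have $\|W-W_k\|_F\le\tau\le\sqrt{s\theta}$ and $k,s\le h$, so squaring gives

$$\|W-X\|_F^2\le\|W-W_k\|_F^2+24k\theta.$$

Finally, by (5),

$$\|A-B'\|_F^2=\|A\|_F^2-\|W\|_F^2+\|W-X\|_F^2\le\|A\|_F^2-\|W_k\|_F^2+24k\theta\le\tau^2+60\lambda k\theta .$$

Step 1 reads $O(\lambda q+hn)$ entries and takes time $O(\lambda qk+nh^2)$, apart from accesses to $F$. Each of the $O(\lambda)$ estimates reads $O(\lambda hn)$ entries. Each takes time $O(\lambda nh^2)$, by multiplying the sparse matrix of samples by $V$ and then by $U^T$. In the unlikely event that a sample exceeds its size bound, we abort. This proves Lemma 7. $\blacksquare$

## 6. LIMITATIONS OF ENTRY SAMPLING

We use a standard fact. If an input can be changed on any one of $N$ disjoint sets of positions, detecting a change with probability $2/3$ takes $\Omega(N)$ queries.

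*Proof of Theorem 2(2).* Suppose an algorithm achieves $\|A-B\|_F\le\alpha\|A-A_2\|_F$ on the $n\times n$ members of $\mathcal C$. Choose $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)\in\mathcal C$ with $|b|>2\alpha\sqrt n\max(|a|,|d|)$.

Let $A^0$ be diagonal, with $a$ in its first $\lfloor n/2\rfloor$ positions and $d$ in the rest. For $i\le n/2<j$, let

$$A^{ij}=A^0+b\,e_ie_j^T+c\,e_je_i^T.$$

By the closure properties, all these matrices lie in $\mathcal C$. Each has optimal rank-$2$ error at most $\|A^0\|_F<|b|/(2\alpha)$.

A correct output for $A^{ij}$ therefore has $|B_{ij}|>|b|/2$. A correct output for $A^0$ has no off-diagonal entry that large. So the algorithm detects a change on any of $\Omega(n^2)$ disjoint pairs of positions. $\blacksquare$

The remaining lower bounds plant blocks, as Musco and Woodruff do for PSD matrices.

Fix an integer $b\ge1$, and let $g=\lfloor n/(2b)\rfloor$ and $m=\lfloor g^2/k\rfloor$. Tile the submatrix on the first $gb$ rows and last $gb$ columns with $b\times b$ cells. Fix $k$ disjoint groups of $m$ cells, and independently mark one uniformly random cell in each group. Let $X$ be the $0/1$ indicator matrix of the marked cells. It has rank at most $k$.

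**Lemma 13.** *Let $m\ge4000$. An algorithm that outputs $Y$ with $\|X-Y\|_F^2\le kb^2/40$ with probability $2/3$ must read more than $km/2000=\Omega(n^2/b^2)$ entries of $X$.*

*Proof.* Suppose it reads at most $km/2000$ entries. By averaging, we may fix its random bits.

Declare a cell marked if $Y$ has average at least $1/2$ on it. Each mistake contributes at least $b^2/4$ to the squared error, so a successful run makes at most $k/10$ mistakes. Let the algorithm also probe the declared cells, provided there are at most $1.1k$ of them. It now makes at most $km/1000$ probes, and on success it hits at least $0.9k$ marked cells.

At most $k/10$ groups receive more than $m/100$ probes. So on success, at least $0.8k$ groups have their mark hit within their first $m/100$ probes.

Fix one group and condition on the other marks. Until the first hit, the probes to this group follow a fixed sequence. An early hit therefore has probability at most $1/100$. By Markov's inequality the success probability is at most $1/80$, a contradiction. $\blacksquare$

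*Proof of the lower bound in Theorem 1.* Let $A=I_n+\kappa X$. No index has both a nonzero row and a nonzero column in $X$. Eliminating an index therefore leaves all remaining entries unchanged, so $A$ is $\kappa$-heavy. Also $\tau^2\le n$.

If $B$ satisfies (1), then $Z=\kappa X-B$ has rank at most $2k$, so $|\mathrm{tr}\,Z|\le\sqrt{2k}\,\|Z\|_F$. Hence

$$(1+\epsilon)n\ge\|I_n+Z\|_F^2\ge n-4k+\tfrac12\|Z\|_F^2 .$$

This gives $\|X-B/\kappa\|_F^2\le(2\epsilon n+8k)/\kappa^2$. Take

$$b=\Big\lceil\kappa^{-1}\sqrt{80(\epsilon n/k+4)}\,\Big\rceil .$$

Then the error is at most $kb^2/40$. Moreover $b^2=O(1+\epsilon n/(\kappa^2k))$, so $m=\Omega(n)$. Lemma 13 gives the bound $\Omega(\min\{n^2,\kappa^2nk/\epsilon\})$. $\blacksquare$

*Proof of the lower bound in Corollary 4.* Take $A=X$, so that $\tau=0$, and let $b=\lceil\sqrt{40\eta/k}\,\rceil$. For $\eta\le n$ we have $m=\Omega(n)$, and Lemma 13 applies. $\blacksquare$

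**Observation:** The depth in Theorem 1 is optimal up to its logarithmic factor. For $k\ge2$, take the Gram matrix of $n$ generic vectors in $\mathbb R^{k-1}$. For $|S|\le k-2$, the residual vectors outside $S$ have distinct nonzero lengths. So $|R^S_{ij}|<\max(R^S_{ii},R^S_{jj})$ for distinct $i,j\notin S$.

Adding a small enough number to any one entry keeps this matrix $1$-heavy to depth $k-2$, and its rank stays at most $k$. Guarantee (1) then demands exact recovery, which takes $\Omega(n^2)$ queries.

## 7. SUMMARY OF MAIN IDEAS

- On any matrix, near-complete pivoting meets a pivot of size at most $2\sigma_{k+1}$ within $\tilde O(k)$ steps. A heavy diagonal makes such pivots cheap to find.
- Pivoting in random principal submatrices of every size bounds all residual entries by an envelope of squared norm $\tilde O(\kappa^2n)\tau^2$.
- Rejection sampling from the envelope finds the rows and columns that carry the error.
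- Repeated halving reduces $\tilde O(k/\epsilon)$ candidate directions to $k$, with $\tilde O(nk/\epsilon)$ queries in total.

## 8. OPEN QUESTIONS

- Our envelope construction uses exact entries. What is possible when the entries of a heavy matrix are noisy, as they are when PageRank values are estimated by random walks?
- The lower bound of Theorem 1 concerns the class of all $\kappa$-heavy matrices. What is the exact dependence on $k$ and $\epsilon$ for a smaller class, such as the diagonally dominant matrices?
- Is there a comparable classification for classes that depend on an ordering of the indices, and so are not closed under relabeling?
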